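# A Short Proof of the Semivariance Bound in Newsvendor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A newsvendor who knows only a few moments of demand can judge an order by its worst-case expected profit. Natarajan, Sim and Uichanco found this profit in closed form for nonnegative demand with a given mean, positive variance and semivariance. Their formula has five pieces, and they establish it by verifying a primal and a dual solution for each. We give a shorter proof that uses no duality. One family of three-point distributions supplies the worst case in four of the pieces. Two of these follow from completing a square, and the other two from concavity. The fifth needs just one more inequality, which expresses the nonnegativity of demand. The proof covers all feasible values of the moments and shows that the bound is attained with at most three support points. The optimal order quantity then follows by differentiation.

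## 1 Introduction

A newsvendor buys $q$ units at cost $c$ each, observes demand, and sells what he can at price $p$ each. If the demand distribution is known, the best order is one of its quantiles. If only some moments are known, an ambiguity-averse newsvendor evaluates each order under the least favorable distribution with those moments. A closed-form ordering rule then depends on solving a moment problem for every $q$.

Scarf [7] solved this problem for nonnegative demand with known mean and variance. Gallego and Moon [3] later shortened his argument by means of the Cauchy–Schwarz inequality. In the insurance literature, Bowers [2] obtained the corresponding stop-loss bound from a quadratic majorant. Mean and variance, however, do not say on which side of the mean the variability lies. Natarajan, Sim and Uichanco [6] added the semivariance to capture this asymmetry, and derived the exact worst-case profit and an optimal order. Kuhn et al. [5] place their result among the other extensions of Scarf's bound.

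The proof in [6] splits the order quantities into six cases and checks primal and dual solutions in each. We are not aware of a different proof. Guo et al. [4] give a systematic way of finding such solutions and apply it to three other moment problems, but their method also ends with a verification of primal and dual feasibility.

In this paper we prove the theorem of [6] directly. The formulas are due to those authors, and our contribution lies in three simplifications of the argument:

1. *One family of distributions for four regions:* Keeping the middle support point at the mean makes the moment conditions immediate. Each member of the resulting family is worst-case both for an order below the mean and for an order above it.

2. *No separate bounds for the linear regions:* In two regions, one distribution is worst-case at both endpoints and has no mass between them. Concavity then settles the whole region.

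3. *One inequality for nonnegativity:* For nonnegative demand $\tilde d$, the quantity $(1-\tilde d/a)_+$ is nondecreasing in $a>0$. This gives both the feasible range of the semivariance and the bound for large orders.

Section 2 states the results and compares the two arguments, and Section 3 concludes. Appendix A contains the proofs, which rely on no result from [6] or the other references. Our numbering and comparisons refer to the 2009 version of [6].

## 2 Ambiguity-Averse, Risk-Neutral Newsvendor

Throughout, $0<c<p$, and the demand $\tilde d$ is nonnegative with mean $\mu>0$ and standard deviation $\sigma>0$. We write $x_+=\max\{x,0\}$ and $x_+^2=(x_+)^2$. Under a distribution $f$, an order $q\ge0$ earns the expected profit $p\,\mathrm E_f(\min\{\tilde d,q\})-cq$.

### 2.1 Mean-Variance (MV) Model

When only $\mu$ and $\sigma$ are known and $q\ge(\mu^2+\sigma^2)/(2\mu)$, Scarf's worst-case distribution is supported on the two points

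$$q\pm\sqrt{(q-\mu)^2+\sigma^2}.$$

The order thus lies midway between two adjacent support points. The same pattern guides our proof. In each region where the semivariance bound is curved, we choose a feasible distribution with two adjacent support points whose midpoint is $q$.

### 2.2 Mean-Variance-Semivariance (MVS) Model

Suppose that the normalized semivariance $s$ of [6] is also known. The admissible distributions then form the set $\mathbb F$ of all probability distributions $f$ on $[0,\infty)$ with

$$\mathrm E_f(\tilde d)=\mu,\qquad \mathrm E_f(\tilde d-\mu)_+^2=m_1\triangleq\frac{1+s}{2}\sigma^2,\qquad \mathrm E_f(\mu-\tilde d)_+^2=m_2\triangleq\frac{1-s}{2}\sigma^2 .$$

Define

$$\Pi^{MVS}(q)=\inf_{f\in\mathbb F}\;p\,\mathrm E_f\big(\min\{\tilde d,q\}\big)-cq,\qquad b=1-\frac{m_2}{\mu^2}.$$

We first identify the parameters for which the problem is feasible.

**Proposition 2.1** ([6]). *The set $\mathbb F$ is nonempty if and only if*

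$$\frac{\sigma^2-\mu^2}{\sigma^2+\mu^2}\le s<1. \tag{2.1}$$

*Proof.* See Appendix A.2.

Assume (2.1), and put

$$v_0=\sigma\sqrt{\frac{1-s}{1+s}},\qquad u_0=\sigma\sqrt{\frac{1+s}{1-s}}.$$

For $v\in[v_0,\mu]$, let $u=vm_1/m_2$, and let $g_v$ be the distribution

$$\tilde d=\begin{cases}\mu-v,&\text{w.p. } m_2/v^2,\\ \mu,&\text{w.p. } 1-v_0^2/v^2,\\ \mu+u,&\text{w.p. } m_1/u^2.\end{cases} \tag{2.2}$$

Appendix A.2 shows that $g_v\in\mathbb F$. As $v$ varies, the midpoint $\mu-v/2$ of the two lower points covers exactly Region (ii) of the following theorem. The midpoint $\mu+u/2$ of the two upper points covers exactly Region (iv).

**Theorem 2.1** ([6]). *Let $\mu,\sigma>0$ and let $s$ satisfy (2.1). Then $\Pi^{MVS}(q)=pS(q)-cq$, where $S(q)$ equals*

$$\begin{cases}
q-\dfrac{(1-s)\sigma^2}{2\mu^2}\,q, & \text{(i) } 0\le q\le\dfrac\mu2,\\[2ex]
q-\dfrac{(1-s)\sigma^2}{8(\mu-q)}, & \text{(ii) } \dfrac\mu2\le q\le\mu-\dfrac{v_0}2,\\[2ex]
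\dfrac{1-s}{2}\,q+\dfrac{1+s}{2}\,\mu-\dfrac\sigma2\sqrt{1-s^2}, & \text{(iii) } \mu-\dfrac{v_0}2\le q\le\mu+\dfrac{u_0}2,\\[2ex]
\mu-\dfrac{(1+s)\sigma^2}{8(q-\mu)}, & \text{(iv) } \mu+\dfrac{u_0}2\le q\le\mu+\dfrac{\mu(1+s)}{2(1-s)},\\[2ex]
\dfrac12\left(\mu+bq-\sqrt{(bq-\mu)^2-(1-b)^2\mu^2+\dfrac{(1+s)\sigma^2b}{2}}\right), & \text{(v) } q\ge\mu+\dfrac{\mu(1+s)}{2(1-s)}.
\end{cases}$$

*For every $q\ge0$, the infimum is attained by a member of $\mathbb F$ with at most three support points.*

*Proof.* See Appendix A.3.

For example, let $\mu=100$, $\sigma=50$ and $s=0$. The distribution $g_{80}$ has masses $25/128$, $39/64$ and $25/128$ at $20$, $100$ and $180$. It is worst-case for both $q=60$ and $q=140$.

In Region (v), the worst-case demand is zero with probability $1-b$. Otherwise it follows a two-point distribution of Scarf's type, with mean and variance

$$\nu=\frac\mu b,\qquad \tau^2=\frac{\mu^2+\sigma^2}{b}-\nu^2. \tag{2.3}$$

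Condition (2.1) ensures that $b>0$ and $\tau^2\ge0$, and we take $\tau\ge0$. These quantities also give a compact form of the ordering rule in [6].

**Theorem 2.2** ([6]). *Under the assumptions of Theorem 2.1, let $r=c/p\in(0,1)$ and $r_0=m_2^2/(m_1\mu^2)$. The following order $q^*$ maximizes $\Pi^{MVS}$.*

| Range of $r$ | $q^*$ | $\Pi^{MVS}(q^*)/p$ |
|---|---|---|
| $r\ge b$ | $0$ | $0$ |
| $\frac{1-s}2\le r<b$ | $\mu-\frac12\sqrt{m_2/(1-r)}$ | $(1-r)\mu-\sqrt{m_2(1-r)}$ |
| $r_0\le r<\frac{1-s}2$ | $\mu+\frac12\sqrt{m_1/r}$ | $(1-r)\mu-\sqrt{m_1r}$ |
| $r<r_0$ | $\nu+\dfrac{\tau(b-2r)}{2\sqrt{r(b-r)}}$ | $(b-r)\nu-\tau\sqrt{r(b-r)}$ |

*Proof.* See Appendix A.4.

### 2.3 Comparing the Two Proofs

The proof in [6] uses five distinct primal-dual pairs, with four dual coefficients in each. Three of the primal solutions contain nested square roots and a free parameter, whose admissible range must be shown to be nonempty. In Region (iv), this takes an auxiliary random variable and a further moment inequality.

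Our distributions can all be recovered from the formulas in [6], by setting the free parameter, where there is one, so that the middle point equals $\mu$. With that choice, four regions share the family (2.2), whose feasibility is checked once. Three-point distributions with an atom at the mean are familiar from the equality case of Chebyshev's inequality and from Ben-Tal and Hochman [1].

For the lower bound, Regions (i) and (iii) need no dual solution at all. Regions (ii) and (iv) are two instances of inequality (A.1) below, a one-sided form of the classical quadratic majorant [2]. In Region (v), the dual solution of [6] amounts to applying (A.1) and (A.2) in succession. Each of these has a one-line proof, so its coefficients never have to be computed.

## 3 Conclusion

The mean-variance-semivariance bound for nonnegative demand follows from two elementary inequalities and the concavity of expected sales. Its first four regions are governed by a single family of distributions. The fifth begins when the lowest support point of that family reaches zero, after which the remaining mass takes Scarf's two-point form. The best-case and risk-averse models in [6] are separate results and are not treated here.

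## Appendix A

### A.1 Two Inequalities

For $f\in\mathbb F$, the expected sales

$$S_f(q)\triangleq\mathrm E_f\big(\min\{\tilde d,q\}\big)=q-\mathrm E_f(q-\tilde d)_+=\mu-\mathrm E_f(\tilde d-q)_+$$

are concave in $q$. Let $S(q)=\inf_{f\in\mathbb F}S_f(q)$. We call $g\in\mathbb F$ *worst at $q$* if $S_g(q)=S(q)$.

First, for $h\ge0$ and real $y$,

$$4h\,y_+\le(y+h)_+^2,\qquad\text{with equality if } y\le-h \text{ or } y=h. \tag{A.1}$$

Indeed, the left side vanishes for $y\le0$, and the two sides differ by $(y-h)^2$ for $y>0$.

Second, for $f\in\mathbb F$ and $a\ge\mu$,

$$\mathrm E_f(a-\tilde d)_+^2\ge(1-b)a^2. \tag{A.2}$$

Indeed, $\tilde d\ge0$ gives $(1-\tilde d/a)_+^2\ge(1-\tilde d/\mu)_+^2$, and the right side has expectation $m_2/\mu^2=1-b$.

### A.2 Proof of Proposition 2.1

The lower bound in (2.1) says that $(1-s)(\mu^2+\sigma^2)\le2\mu^2$. It is therefore equivalent to each of

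$$b\ge\frac{\mu^2}{\mu^2+\sigma^2}\qquad\text{and}\qquad \sigma^2m_2\le\mu^2m_1. \tag{A.3}$$

Let $f\in\mathbb F$. Since $\sigma>0$, demand falls below its mean with positive probability, so $m_2>0$ and $s<1$. Taking $a=(\mu^2+\sigma^2)/\mu$ in (A.2) gives

$$1-b\le\mathrm E_f(1-\tilde d/a)^2=\frac{\sigma^2}{\mu^2+\sigma^2},$$

which is the first inequality in (A.3).

Conversely, assume (2.1). Then $m_1,m_2>0$, and $v_0^2=\sigma^2m_2/m_1\le\mu^2$ by (A.3). Take any $v\in[v_0,\mu]$. The points in (2.2) are nonnegative, and the two outer masses add up to

$$\frac{m_2}{v^2}\Big(1+\frac{m_2}{m_1}\Big)=\frac{v_0^2}{v^2}\le1.$$

The mean is $\mu$ because $m_2/v=m_1/u$. The upper and lower semivariances are $m_1$ and $m_2$ by inspection. Hence $g_v\in\mathbb F$. □

### A.3 Proof of Theorem 2.1

**Regions (ii) and (iv).** A point of Region (ii) is $q=\mu-v/2$ for some $v\in[v_0,\mu]$. A point of Region (iv) is $q=\mu+u/2$, with $u=vm_1/m_2$ for some such $v$. Apply (A.1) with $(y,h)=(q-\tilde d,\,v/2)$ in the first case and $(y,h)=(\tilde d-q,\,u/2)$ in the second. For every $f\in\mathbb F$ we obtain, respectively,

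$$\mathrm E_f(q-\tilde d)_+\le\frac{m_2}{4(\mu-q)},\qquad \mathrm E_f(\tilde d-q)_+\le\frac{m_1}{4(q-\mu)}.$$

In either case, every support point of $g_v$ has $y=h$ or $y\le-h$, so $g_v$ gives equality. Thus $g_v$ is worst at $q$, and formulas (ii) and (iv) follow.

**Regions (i) and (iii).** Suppose that $g$ is worst at both ends of an interval and has no mass in its interior. Then $S_g$ is affine on the interval. For any $f\in\mathbb F$, the difference $S_f-S_g$ is concave there and nonnegative at both ends, hence nonnegative throughout. So $g$ is worst on the whole interval.

The distribution $g_\mu$ is worst at $\mu/2$ by the previous step. It is also worst at $0$, where every $S_f$ vanishes. It has mass $1-b$ at zero and the rest in $[\mu,\infty)$. Hence it is worst on Region (i), where $S(q)=bq$.

The distribution $g_{v_0}$ is worst at both ends of Region (iii), again by the previous step. It has mass $(1+s)/2$ at $\mu-v_0$ and mass $(1-s)/2$ at $\mu+u_0$, and these points lie on opposite sides of the region. Hence it is worst on Region (iii), where

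$$S(q)=\frac{1+s}2(\mu-v_0)+\frac{1-s}2\,q.$$

Since $(1+s)v_0=\sigma\sqrt{1-s^2}$, this is formula (iii).

**Region (v).** Here $q-\mu\ge\mu m_1/(2m_2)$. By (A.3), we have $0<b<1$, and $\tau^2\ge0$ in (2.3). Put

$$h=\sqrt{(q-\nu)^2+\tau^2},\qquad a=q-h.$$

Since $|q-\nu|\le h$, there is a distribution on $\{q-h,\,q+h\}$ with mean $\nu$. Its variance is $h^2-(q-\nu)^2=\tau^2$. Let $g$ give weight $b$ to this distribution and weight $1-b$ to the point zero. By (2.3), $g$ has mean $\mu$ and variance $\sigma^2$.

Evaluating $\mathrm E_g(\tilde d-q)^2$ in two ways gives $(1-b)q^2+bh^2=\sigma^2+(q-\mu)^2$. Therefore

$$b\big[(q-\mu)^2-h^2\big]=(1-b)\big[q^2-(q-\mu)^2\big]-\sigma^2=\frac{2m_2}{\mu}(q-\mu)-m_1\ge0, \tag{A.4}$$

so $a\ge\mu$. The only mass of $g$ below $a$ is thus the mass $1-b$ at zero. Its lower semivariance is then $(1-b)\mu^2=m_2$, so $g\in\mathbb F$. For the same reason, $g$ gives equality in (A.2).

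The sum $\mathrm E_f(a-\tilde d)_+^2+\mathrm E_f(\tilde d-a)_+^2=\sigma^2+(a-\mu)^2$ is the same for all $f\in\mathbb F$. Since $g$ minimizes the first term, it maximizes the second. Using (A.1) with $y=\tilde d-q$, which is an equality on the support of $g$, we get

$$4h\,\mathrm E_f(\tilde d-q)_+\le\mathrm E_f(\tilde d-a)_+^2\le\mathrm E_g(\tilde d-a)_+^2=4h\,\mathrm E_g(\tilde d-q)_+ .$$

If $h>0$, this shows that $g$ is worst at $q$. If $h=0$, it shows that $\tilde d\le a=q$ almost surely under every $f\in\mathbb F$, so again $g$ is worst at $q$.

Finally, $2\min\{\tilde d,q\}=\tilde d+q-|\tilde d-q|$ and $\mathrm E_g|\tilde d-q|=(1-b)q+bh$. Hence

$$S(q)=\tfrac12(\mu+bq-bh). \tag{A.5}$$

This is formula (v), because $b^2h^2=(bq-\mu)^2+b^2\tau^2$ and

$$b^2\tau^2=b(\mu^2+m_1+m_2)-\mu^2=bm_1-(1-b)^2\mu^2.$$

Each distribution used above has at most three support points. □

### A.4 Proof of Theorem 2.2

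We maximize the concave function $S(q)-rq$ over $q\ge0$. Suppose first that $\tau>0$. The slopes of $S$ in the five regions are

$$b,\qquad 1-\frac{m_2}{4(\mu-q)^2},\qquad\frac{1-s}2,\qquad\frac{m_1}{4(q-\mu)^2},\qquad\frac b2\Big(1-\frac{q-\nu}{h}\Big).$$

They agree at the four boundaries, where their values are $b$, $\frac{1-s}2$, $\frac{1-s}2$ and $r_0$. For the last boundary, note that (A.4) gives $h=q-\mu=\mu m_1/(2m_2)$ there, so the fifth slope is $b(\nu-\mu)/(2h)=r_0$. Thus $S'$ is continuous and nonincreasing, starts at $b$, and tends to zero.

If $r\ge b$, then $q^*=0$ is optimal. In the other three rows of the table, $S'(q)=r$ has a solution in Regions (ii), (iv) and (v), respectively. The first two equations give

$$2(\mu-q)=\sqrt{m_2/(1-r)}\qquad\text{and}\qquad 2(q-\mu)=\sqrt{m_1/r}.$$

The third gives $(q-\nu)/h=1-2r/b$, and hence $\tau/h=2\sqrt{r(b-r)}/b$. Solving for $q$ and substituting into (ii), (iv) and (A.5) yields the table.

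If $\tau=0$, then (A.3) holds with equality, so $v_0=\mu$ and $r_0=\frac{1-s}2=b$. The middle two rows are empty, and Theorem 2.1 reduces to $S(q)=\min\{bq,\mu\}$. The maximum is attained at $0$ if $r\ge b$ and at $\nu$ if $r<b$, with the stated values. □
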